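# Optimal Transfer Bounds for Implicit Kernel Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit kernel meta-learning (IKML) uses many regression tasks to fit the frequency distribution of a random feature kernel, which is then used for kernel ridge regression (KRR). Falk, Ciliberto and Pontil bounded its excess transfer risk in terms of the number of tasks $T$, the task sample size $n$ and the number of features $M$. We improve each of the three terms of their bound and obtain the rate

$$\sqrt{\frac{d\Lambda}{\lambda T}}+\frac1{\lambda n}+\frac1{\lambda M}.$$

Here $d$ is the input dimension, $\lambda$ is the regularization parameter and $\Lambda$ is a logarithmic moment of the frequencies. The rate does not involve the number of parameters of the model that generates the frequencies. When $1/\lambda$, $\lambda n$, $\lambda M$ and $\Lambda/\log(1/\lambda)$ exceed a constant, we prove matching lower bounds, with no logarithmic gap. We also show that a leave-one-out meta-loss removes the middle term and is minimax optimal. The main tool is an exact representation of KRR by random products, each involving about $1/\lambda$ frequencies.

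## 1 INTRODUCTION

When a regression task comes with few examples, the accuracy of a kernel method depends heavily on the kernel. Meta-learning selects the kernel using earlier tasks from the same environment. In the IKML method of Falk et al. [2022], the kernel is translation invariant, a neural network generates its frequencies from latent noise, and KRR is run with $M$ sampled frequencies.

Theorem 1 of that paper compares the learned kernel with the best exact kernel in the family. Apart from a confidence term, its bound is of order at least

$$\frac{\sqrt M\,R_{n,M,T}}{T\lambda\sqrt n}+\frac1{\lambda\sqrt n}+\frac1{\sqrt{M\lambda^3}},\tag{1}$$

where $R_{n,M,T}$ is a Rademacher complexity of the network class. This suggests that larger networks, and more features, must be paid for with more tasks. Even in the favorable case $R_{n,M,T}\asymp\sqrt{nMT}$, balancing the first and last terms gives only $T^{-1/6}$.

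In this paper we show that neither cost is necessary. Regularization already limits how much a kernel can overfit the training tasks. An arbitrary frequency distribution costs as much as $1/\lambda$ individual frequencies.

**Contributions** Our main result, Theorem 1, reduces the three terms of (1) by factors of order $M/\sqrt\lambda$, $\sqrt n$ and $\sqrt{M/\lambda}$. It also shows that the first term never needs to exceed $C\sqrt{d\Lambda/(\lambda T)}$, however rich the family is. Theorem 2 shows that one extra example per task, used for leave-one-out validation, removes the term in $n$. Theorem 3 shows that both rates are optimal up to universal constants.

**Related Work** The statistical model is due to Baxter [2000]. For ridge regression on a learned linear representation, Maurer [2009] and Denevi et al. [2018] obtain worst-case bounds of order $1/(\lambda\sqrt n)+1/(\lambda\sqrt T)$. Pentina and Ben-David [2015] treat kernel families of finite pseudodimension, a condition we do not need. Balcan et al. [2025] study tuning regularization parameters across tasks. Stability and leave-one-out estimates were brought to meta-learning by Maurer [2005]. Bai et al. [2021] and Saunshi et al. [2021] analyze validation splits in linear models.

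Random features go back to Rahimi and Recht [2007], and learned pushforwards to Li et al. [2019]. For a single task, Rudi and Rosasco [2017] bound the number of features needed to preserve learning rates when the target lies in the RKHS. We make no such assumption and compare with exact KRR at the same $\lambda$. Second-order effects of sampling appear in Jacot et al. [2020] for Gaussian features and in Dereziński et al. [2021] for sketched inverses.

Several ingredients are borrowed. Neu and Rosasco [2018] showed that geometric averaging of stochastic gradient iterates realizes Tikhonov regularization. We apply this idea to an iteration over frequencies, akin to randomized Kaczmarz [Strohmer and Vershynin, 2009]. We combine it with the principle that mixtures generalize as well as their components [Koltchinskii and Panchenko, 2002] and with the vector contraction of Maurer [2016]. The $1/(\lambda n)$ upper bound is a standard stability argument [Bousquet and Elisseeff, 2002, Zhang, 2003, Mourtada and Rosasco, 2022]. To our knowledge, the uniform bound over all frequency distributions (Proposition 1) and the matching lower bounds are new.

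**Organization** Sec. 2 fixes the setting and Sec. 3 develops the product representation. Upper bounds are in Sec. 4, lower bounds in Sec. 5 and open questions in Sec. 6. The appendices contain complete proofs.

## 2 META-LEARNING PROBLEM

Inputs lie in $\mathbb R^d$, outputs lie in $[0,1]$, and $\lambda\in(0,1]$. We abbreviate

$$\eta=\frac1{\lambda n},\qquad\gamma=\frac1{\lambda M},$$

and assume $\lambda n\ge1$ throughout. Otherwise (1) exceeds $\sqrt n$, while the zero predictor has risk at most one. The letters $c,C$ denote positive universal constants, $\|\cdot\|$ is the Euclidean or operator norm, and suprema and selections are assumed measurable.

**Transfer Risk** A probability measure $\tau$ on $\mathbb R^d$ defines the kernel $K_\tau(x,x')=\int\cos\langle\omega,x-x'\rangle\,d\tau(\omega)$. For $D=(x_i,y_i)_{i=1}^n$, let $f_{\tau,D}$ minimize $\frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{K_\tau}^2$. Its training error is

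$$L(\tau,D)=\frac1n\sum_{i=1}^n(f_{\tau,D}(x_i)-y_i)^2.$$

Draw a task $\mu$ from a meta-distribution $\rho$, and then draw $D\sim\mu^n$ and $(x,y)\sim\mu$ independently. The transfer risk and the expected training error are

$$\mathcal E(\tau)=\mathbb E(f_{\tau,D}(x)-y)^2,\qquad\hat{\mathcal E}(\tau)=\mathbb EL(\tau,D).$$

**Kernel Families** A family consists of a latent distribution $\mathcal N$ on $\mathbb R^l$ and measurable maps $\psi_\theta:\mathbb R^l\to\mathbb R^d$, $\theta\in\Theta$. For $S=(s_j)_{j=1}^M\sim\mathcal N^M$, put

$$\tau_\theta=\psi_\theta\#\mathcal N,\qquad\tau_{\theta S}=\frac1M\sum_{j=1}^M\delta_{\psi_\theta(s_j)}.$$

Let $\theta^*$ minimize $\mathcal E(\tau_\theta)$.

**Meta-Learning Rules** A *rule* selects $\hat\theta\in\Theta$ from the datasets $D_1,\dots,D_T$ of independent tasks, and possibly from $S$. Its excess transfer risk is

$$\operatorname{Exc}(\hat\theta)=\mathbb E_S\,\mathcal E(\tau_{\hat\theta S})-\mathcal E(\tau_{\theta^*}).$$

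This is the quantity decomposed in the proof of Falk et al., who write it as $\mathcal E_M(\hat\theta)-\mathcal E(\theta^*)$. Let $\hat{\mathcal E}_T(\theta,S)=\frac1T\sum_tL(\tau_{\theta S},D_t)$. We call a rule a *multitask empirical risk minimizer* (MERM) if

$$\mathbb E_S\,\hat{\mathcal E}_T(\hat\theta,S)\le\inf_\theta\mathbb E_S\,\hat{\mathcal E}_T(\theta,S).\tag{2}$$

The definition covers both ways of handling the features. One may minimize $\hat{\mathcal E}_T(\cdot,S)$ for the given $S$ and keep those features. One may also minimize its average over $S$, as resampling during training aims to do, and then use fresh features. Fitting to one $S$ and predicting with another can be inconsistent (Remark 2).

## 3 KERNEL RIDGE REGRESSION AS A RANDOM PRODUCT

The meta-loss is a nonlinear function of the infinite-dimensional parameter $\tau$. In this section we express it as a mixture of functions of finitely many frequencies.

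### 3.1 MATRIX FORM OF THE META-LOSSES

Let $D$ have $m\in\{n,n+1\}$ points. Put $u=m^{-1/2}(y_i)_{i\le m}$ and $\nu=\lambda n/m\in[\lambda/2,\lambda]$. Let $\Phi_\omega\in\mathbb R^{m\times2}$ have rows $m^{-1/2}(\cos\langle\omega,x_i\rangle,\sin\langle\omega,x_i\rangle)$, and define

$$A_\omega=\Phi_\omega\Phi_\omega^\top,\qquad G=\int A_\omega\,d\tau(\omega),\qquad Q=\nu(G+\nu I)^{-1}.$$

Then $\|u\|\le1$, and $0\preceq A_\omega\preceq I$ because $A_\omega$ has trace one. For $m=n$, the closed form of KRR gives

$$L(\tau,D)=\|Qu\|^2\in[0,1].\tag{3}$$

For $m=n+1$, let $D^{-i}$ omit the $i$-th point. The classical leave-one-out formula gives

$$L^\circ(\tau,D):=\frac1m\sum_{i=1}^m(f_{\tau,D^{-i}}(x_i)-y_i)^2=\sum_{i=1}^m\frac{(Qu)_i^2}{Q_{ii}^2}.\tag{4}$$

By Jensen's inequality, $Q_{ii}\ge\nu/(G_{ii}+\nu)=1/(1+\eta)\ge1/2$, so $L^\circ\in[0,4]$. By exchangeability, $\mathbb EL^\circ(\tau,D)=\mathcal E(\tau)$.

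### 3.2 RANDOM PRODUCTS

For sequences $\boldsymbol\omega,\boldsymbol\omega'$ of $N$ frequencies, define

$$P(\boldsymbol\omega)=(I-A_{\omega_N})\cdots(I-A_{\omega_1}),\qquad d_D(\boldsymbol\omega,\boldsymbol\omega')^2=\frac1m\sum_{i=1}^m\sum_{j=1}^N\langle\omega_j-\omega_j',x_i\rangle^2.$$

The empty product is $I$.

**Lemma 1.**

*(a) Let $\Pr(N=k)=\nu(1+\nu)^{-k-1}$ for $k\ge0$, and let $\omega_1,\omega_2,\dots$ be i.i.d. with law $\tau$, independent of $N$. Then $\mathbb EP(\boldsymbol\omega)=Q$, $\mathbb EN=1/\nu$ and $\mathbb EN^2\le3/\nu^2$.*

*(b) For every $N$, we have $\|P(\boldsymbol\omega)\|\le1$ and $\|P(\boldsymbol\omega)-P(\boldsymbol\omega')\|\le2d_D(\boldsymbol\omega,\boldsymbol\omega')$.*

*(c) For every $N$ and $i$, we have $0\le1-P(\boldsymbol\omega)_{ii}\le2N/m$.*

The mixing distribution in (a) does not depend on the dataset. A deviation bound for products of fixed length therefore transfers to all kernels at once. Suppose that $\mathbb E\|x\|^2\le r^2$ for some $r>0$, where the expectation includes the draw of the task. Define

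$$\Lambda(\tau)=\int\log\Big(e+\frac{r\|\omega\|}{\sqrt{\lambda d}}\Big)\,d\tau(\omega).$$

**Proposition 1.** *Let $\mathcal L=L$, or let $\mathcal L=L^\circ$ and $\lambda n\ge4$. There is a random variable $U=U(D_1,\dots,D_T)$ with $\mathbb EU\le C\sqrt{d/(\lambda T)}$ such that, simultaneously for all probability measures $\tau$,*

$$\Big|\frac1T\sum_{t=1}^T\mathcal L(\tau,D_t)-\mathbb E\mathcal L(\tau,D)\Big|\le U\sqrt{\Lambda(\tau)}.$$

Both statements are proved in Appendix A.

## 4 GENERALIZATION BOUNDS

We measure a family in two ways:

$$R_{n,M,T}=\mathbb E\sup_\theta\sum_{i,j,t=1}^{n,M,T}\epsilon_{ijt}\langle\psi_\theta(s_j),x_i^t\rangle,\qquad\Lambda=\mathbb E_S\sup_\theta\Lambda(\tau_{\theta S}).$$

The first is the complexity of Falk et al., with independent Rademacher signs $\epsilon_{ijt}$. With the constant $C$ of Proposition 1, set

$$\mathfrak C_n=\min\left\{\frac{6R_{n,M,T}}{T\sqrt{\lambda nM}},\ C\sqrt{\frac{d\Lambda}{\lambda T}}\right\}.$$

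The second entry is read as $+\infty$ if the inputs have no second moment.

**Theorem 1.** *For every meta-distribution, every family, every MERM $\hat\theta$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\operatorname{Exc}(\hat\theta)\le\mathfrak C_n+\sqrt{\frac{2\log(2/\delta)}T}+\frac{12}{\lambda n}+\frac1{\lambda M}.$$

*The bound holds in expectation without the term in $\delta$.*

*Proof Sketch.* The excess risk is the average over $S$ of

$$\begin{aligned}&\underbrace{\mathcal E(\tau_{\hat\theta S})-\hat{\mathcal E}(\tau_{\hat\theta S})}_{(A)}+\underbrace{\hat{\mathcal E}(\tau_{\hat\theta S})-\hat{\mathcal E}_T(\hat\theta,S)}_{(B)}+\underbrace{\hat{\mathcal E}_T(\hat\theta,S)-\hat{\mathcal E}_T(\theta^*,S)}_{(C)}\\&+\underbrace{\hat{\mathcal E}_T(\theta^*,S)-\hat{\mathcal E}(\tau_{\theta^*S})}_{(D)}+\underbrace{\hat{\mathcal E}(\tau_{\theta^*S})-\hat{\mathcal E}(\tau_{\theta^*})}_{(E)}+\underbrace{\hat{\mathcal E}(\tau_{\theta^*})-\mathcal E(\tau_{\theta^*})}_{(F)},\end{aligned}\tag{5}$$

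a variant of the decomposition of Falk et al. Stability controls (A) and (F). Term (C) is nonpositive on average, and (D) concerns a single parameter. The first-order part of (E) has mean zero, leaving $O(\gamma)$. Term (B) is bounded either by contraction or by Proposition 1. Appendix A.5 gives the full proof. □

The term in $n$ arises from scoring kernels by their training error. One more example per task removes it.

**Theorem 2.** *Let $\lambda n\ge4$ and let each training task supply $n+1$ examples. Suppose that $\hat\theta$ satisfies (2) with $L^\circ$ in place of $L$. Then, with probability at least $1-\delta$,*

$$\operatorname{Exc}(\hat\theta)\le C\left(\mathfrak C_{n+1}+\sqrt{\frac{\log(2/\delta)}T}+\frac1{\lambda M}\right).$$

*The bound holds in expectation without the term in $\delta$.*

The first entry of $\mathfrak C_n$ allows a direct comparison with (1). If $R_{n,M,T}=O(\sqrt{nMT})$, the task term falls from $M/(\lambda\sqrt T)$ to $1/\sqrt{\lambda T}$.

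The second entry needs no analysis of the architecture. Suppose $\mathcal N$ is standard Gaussian and $\|\psi_\theta(s)\|\le B(1+\|s\|)$ for all $\theta$. Jensen's inequality gives

$$\Lambda\le\log\Big(e+\frac{rB(1+\sqrt l)}{\sqrt{\lambda d}}\Big).$$

This holds for networks of any size, and even for the class of all measurable maps with this growth. The resulting bound decreases in $M$.

Finally, take $\lambda=n^{-1/2}$. Falk et al. ask for between $n^{3/2}\log n$ and $n^{5/2}\log n$ features, and the middle term of (1) is still of constant order. In Theorem 1, $M=n$ makes the last two terms $O(n^{-1/2})$.

## 5 LOWER BOUNDS

In this section the latent distribution is standard Gaussian and all inputs have norm at most $r=2\pi$.

**Theorem 3.** *There are universal constants $c,C_0>0$ with the following property. Let $d,T\ge1$, $\min\{1/\lambda,\lambda n,\lambda M\}\ge C_0$ and $\Lambda_0\ge C_0\log(1/\lambda)$. Put*

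$$\kappa=\min\Big\{1,\sqrt{\frac{d\Lambda_0}{\lambda T}}\Big\}.$$

*(a) There is a finite family with $\Lambda\le\Lambda_0$ such that every MERM satisfies, for some $\rho$,*

$$\mathbb E\operatorname{Exc}(\hat\theta)\ge c\Big(\kappa+\frac1{\lambda n}+\frac1{\lambda M}\Big).$$

*(b) There is a finite family with $\Lambda\le\Lambda_0$ such that every rule independent of $S$ satisfies, for some $\rho$,*

$$\mathbb E\operatorname{Exc}(\hat\theta)\ge c\Big(\kappa+\frac1{\lambda M}\Big).$$

*This holds even if the rule is randomized and observes the task distributions $\mu_1,\dots,\mu_T$.*

*Proof Sketch.* For the feature term, we give one useful frequency the weight $\lambda$. The risk is locally convex in that weight, so sampling noise increases it. For the sample term, the labels are pure noise, and the training error favors a kernel with $1/\lambda$ useless frequencies. For the task term, each of $1/\lambda$ frequencies stores about $d\Lambda_0$ bits, and each task tests one bit. The full proof is in Appendix B. □

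Since all risks are at most $4$, Theorems 1 and 3(a) show that the worst-case expected excess risk of MERM has order $\kappa+\eta+\gamma$ in this regime. Theorems 2 and 3(b) show that $\kappa+\gamma$ is the minimax rate for selecting a member of the family and using it with fresh features.

## 6 CONCLUSION AND FUTURE WORK

We have determined how the worst-case excess transfer risk of IKML depends on tasks, examples, features, dimension and regularization. The model generating the frequencies enters the rate only through a logarithmic moment.

Three questions remain. *i) Low frequencies* What is the exact rate when $\Lambda$ is small compared with $\log(1/\lambda)$, where only our upper bounds apply? *ii) Optimization* An error in solving (2) simply adds to our bounds. When does stochastic gradient descent make it small? *iii) Benign environments* Which conditions on $\rho$ give rates faster than $T^{-1/2}$?

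## A PROOFS OF THE UPPER BOUNDS

The vector contraction inequality [Maurer, 2016] states the following. If real functions $F_t$ and vector-valued functions $\phi_t$ satisfy $|F_t(a)-F_t(a')|\le\|\phi_t(a)-\phi_t(a')\|$ for all $a,a'$, then

$$\mathbb E\sup_a\sum_t\epsilon_tF_t(a)\le\sqrt2\,\mathbb E\sup_a\sum_{t,k}\epsilon_{tk}\phi_t(a)_k.\tag{6}$$

### A.1 PROOF OF LEMMA 1

(a) By independence, $\mathbb EP=\sum_{k\ge0}\nu(1+\nu)^{-k-1}(I-G)^k=Q$. The geometric law has mean $1/\nu$ and second moment $(2+\nu)/\nu^2$.

(b) Each factor is a contraction. Write $A_j,\Phi_j,P$ for the matrices of $\boldsymbol\omega$, and use primes for $\boldsymbol\omega'$. For a unit vector $v_0$, put $v_j=(I-A_j)v_{j-1}$. Since $A_j^2\preceq A_j$, we have $\|v_j\|^2\le\|v_{j-1}\|^2-\|\Phi_j^\top v_{j-1}\|^2$. Hence

$$\sum_j\|\Phi_j^\top v_{j-1}\|^2\le1-\|Pv_0\|^2.\tag{7}$$

For a unit vector $w$, put $w_j=(I-A'_{j+1})\cdots(I-A'_N)w$. The same argument gives $\sum_j\|\Phi_j'^\top w_j\|^2\le1$. By telescoping,

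$$w^\top(P-P')v_0=\sum_jw_j^\top(A_j'-A_j)v_{j-1}.$$

Substitute $A_j'-A_j=\Phi_j'(\Phi_j'-\Phi_j)^\top+(\Phi_j'-\Phi_j)\Phi_j^\top$. The sum is at most

$$\sum_j\|\Phi_j'-\Phi_j\|\big(\|\Phi_j'^\top w_j\|+\|\Phi_j^\top v_{j-1}\|\big)\le2\Big(\sum_j\|\Phi_j'-\Phi_j\|_F^2\Big)^{1/2}\le2d_D(\boldsymbol\omega,\boldsymbol\omega').$$

The last step holds because $t\mapsto(\cos t,\sin t)$ is 1-Lipschitz.

(c) Take $v_0=e_i$ and $h=1-P_{ii}\ge0$. Then $h=\sum_je_i^\top\Phi_j\Phi_j^\top v_{j-1}$ and $\|\Phi_j^\top e_i\|^2=1/m$. Cauchy–Schwarz and (7) give $h^2\le\frac Nm(1-P_{ii}^2)\le2hN/m$. □

### A.2 PROOF OF PROPOSITION 1

We first treat a fixed number of frequencies.

**Lemma 2.** *Let $F(\boldsymbol\omega,D)$, $\boldsymbol\omega\in(\mathbb R^d)^N$, satisfy $|F|\le1$ and be 1-Lipschitz in $\boldsymbol\omega$ for $d_D$. Put $Z(\boldsymbol\omega)=\frac1T\sum_tF(\boldsymbol\omega,D_t)-\mathbb EF(\boldsymbol\omega,D)$. There is a random variable $U_F$ such that*

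$$\mathbb EU_F\le C(1+\lambda N)\sqrt{\frac d{\lambda T}},\qquad\int|Z|\,d\tau^{\otimes N}\le U_F\sqrt{\Lambda(\tau)}\quad\text{for all }\tau.$$

*Proof.* Let $h=\sqrt\lambda/r$. Partition $\mathbb R^{Nd}$ into the cubes $B_z=h(z+[-\frac12,\frac12)^{Nd})$, $z\in\mathbb Z^{Nd}$, and put $W_z=\sup_{B_z}|Z|$. On $B_z$ we have $\|\omega_j-hz_j\|\le h\sqrt d/2$. For either sign, symmetrization and (6) give

$$\mathbb E\sup_{B_z}\pm\big(Z-Z(hz)\big)\le\frac{2\sqrt2}T\sum_{j=1}^N\frac{h\sqrt d}2\,\mathbb E\Big\|\sum_{i,t}\frac{\epsilon_{ijt}x_i^t}{\sqrt m}\Big\|\le\sqrt2\,N\sqrt{\frac{\lambda d}T}.$$

Both suprema are nonnegative, and $\mathbb E|Z(hz)|\le T^{-1/2}$. Therefore

$$\mathbb EW_z\le w:=\frac{1+3N\sqrt{\lambda d}}{\sqrt T}.$$

Replacing one dataset changes $W_z$ by at most $2/T$. McDiarmid's inequality gives $\Pr(W_z>w+\sqrt{2s/T})\le e^{-s}$.

Let $\ell(z)=\sum_{j,k}\log\big(3(1+|z_{jk}|)^2\big)$. Since $\sum_{a\in\mathbb Z}(1+|a|)^{-2}<3$, we have $\sum_ze^{-\ell(z)}\le1$. By a union bound, the variable

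$$Y=\sup_z\big(W_z-w-\sqrt{2\ell(z)/T}\big)_+$$

satisfies $\Pr(Y>\sqrt{2s/T})\le e^{-s}$. In particular $\mathbb EY\le\sqrt{2/T}$.

For $\boldsymbol\omega\in B_z$ we have $|z_{jk}|\le|\omega_{jk}|/h+\frac12$. Concavity of the logarithm gives

$$\ell(z)\le\sum_jd\Big[\log3+2\log\Big(\frac32+\frac{\|\omega_j\|}{h\sqrt d}\Big)\Big]\le4d\sum_j\log\Big(e+\frac{r\|\omega_j\|}{\sqrt{\lambda d}}\Big).$$

By Jensen's inequality, $\int|Z|\,d\tau^{\otimes N}\le w+Y+\sqrt{8dN\Lambda(\tau)/T}$. As $\Lambda(\tau)\ge1$, we may take $U_F=w+Y+\sqrt{8dN/T}$. The bound on its mean follows from $\sqrt N\le(1+\lambda N)/\sqrt\lambda$. □

**Training Loss** By (3) and Lemma 1(a), $L(\tau,D)=\mathbb E\langle P_1u,P_2u\rangle$ for two independent random products. Condition on their lengths $N_1,N_2$. By Lemma 1(b), the function $\frac14\langle P_1u,P_2u\rangle$ satisfies Lemma 2 with $N=N_1+N_2$.

The law of the lengths depends on neither $\tau$ nor the data. We may therefore take $U$ to be the average of the variables $4U_F$ over the lengths. Since $\mathbb E(1+\lambda N)=3$, the claim follows.

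**Leave-One-Out Loss** Insert $Q_{ii}^{-2}=\sum_{k\ge0}(k+1)(1-Q_{ii})^k$ in (4). Take independent random products $P_j$ with lengths $N_j$, and put $H_j=I-\operatorname{diag}(P_j)$. Then

$$L^\circ(\tau,D)=\sum_{k\ge0}(k+1)\,\mathbb EF_k,\qquad F_k=\langle P_{k+1}u,\ H_1\cdots H_kP_{k+2}u\rangle.$$

Fix $k$ and the lengths. Put $N=\sum_{j\le k+2}N_j$, $a_j=\frac14+2N_j/m$ and $a=\prod_{j\le k}a_j$. Lemma 1(c) gives $\|H_j\|\le a_j$, so $|F_k|\le a$. By Lemma 1(b) and $a_j\ge\frac14$, changing the frequencies of one product changes $F_k$ by at most $8a\,d_D$. Thus Lemma 2 applies to $F_k/(8(k+2)a)$.

Since $\eta=1/(\nu m)\le\frac14$, Lemma 1(a) gives

$$\mathbb Ea_j=\tfrac14+2\eta\le\tfrac34,\qquad\mathbb E[a_j\lambda N_j]\le\tfrac\lambda\nu\big(\tfrac14+6\eta\big)\le4.$$

By independence, $\mathbb E[a(1+\lambda N)]\le6(k+1)(3/4)^k$. Rescale the variables from Lemma 2, average them over the lengths, and sum over $k$ with weights $k+1$. The resulting $U$ satisfies

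$$\mathbb EU\le C\sqrt{\frac d{\lambda T}}\sum_{k\ge0}(k+2)^3(3/4)^k,$$

and the series converges. The bound $\mathbb E|F_k|\le(3/4)^k$ justifies exchanging sums and expectations. □

### A.3 RANDOM FEATURE ERROR

**Lemma 3.** *Let $\hat G$ be the average of $k$ i.i.d. matrices with $0\preceq A_j\preceq I$ and mean $G$. For $\nu>0$, put $Q=\nu(G+\nu I)^{-1}$, $\hat Q=\nu(\hat G+\nu I)^{-1}$ and $V=Q(I-Q)/(\nu k)$. Then*

$$\mathbb E(\hat Q-Q)^2\preceq V,\qquad0\preceq\mathbb E\hat Q-Q\preceq V,\qquad V\preceq\frac I{4\nu k}.$$

*Proof.* Let $\Delta=(\hat G-G)/\nu$. The resolvent identity gives

$$\hat Q-Q=-\hat Q\Delta Q=-Q\Delta Q+Q\Delta\hat Q\Delta Q.$$

Both $(\hat Q-Q)^2=Q\Delta\hat Q^2\Delta Q$ and $Q\Delta\hat Q\Delta Q$ lie between $0$ and $Q\Delta^2Q$. We have $\mathbb E\Delta=0$, and $\mathbb E\Delta^2\preceq G/(\nu^2k)$ because $A_j^2\preceq A_j$. Finally, $QGQ/\nu=Q(I-Q)\preceq I/4$. □

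**Lemma 4.** *For every $\theta$,*

$$|\mathbb E_S\hat{\mathcal E}(\tau_{\theta S})-\hat{\mathcal E}(\tau_\theta)|\le\gamma,\qquad|\mathbb E_S\mathcal E(\tau_{\theta S})-\mathcal E(\tau_\theta)|\le C\gamma.$$

*Proof.* Fix $D$ and apply Lemma 3 with $k=M$. Put $v=Qu$ and $z=(\hat Q-Q)u$. Both $\|\mathbb Ez\|$ and $\mathbb E\|z\|^2$ are at most $1/(4\nu M)$. For $m=n$, this gives $|\mathbb E\|v+z\|^2-\|v\|^2|\le3\gamma/4$.

For $m=n+1$, put $b_i=\hat Q_{ii}^{-2}-Q_{ii}^{-2}$. The function $q^{-2}$ has bounded first and second derivatives on $[\frac12,1]$. Taylor's formula and Lemma 3 therefore give $|\mathbb Eb_i|+\mathbb Eb_i^2\le C\gamma$. The change in (4) equals

$$\sum_i\big(z_i^2\hat Q_{ii}^{-2}+2v_iz_iQ_{ii}^{-2}+2v_iz_ib_i+v_i^2b_i\big).$$

Since $\|v\|\le1$, each of the four sums has expectation $O(\gamma)$. For the third, use $\mathbb E\sum_i|v_iz_ib_i|\le(\mathbb E\|z\|^2)^{1/2}(\sum_iv_i^2\,\mathbb Eb_i^2)^{1/2}$. Averaging over $D$ proves both claims. □

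### A.4 WITHIN-TASK ERROR

Part (b) of the next lemma is needed only for the lower bounds.

**Lemma 5.**

*(a) For every $\tau$, we have $-4\eta\hat{\mathcal E}(\tau)\le\mathcal E(\tau)-\hat{\mathcal E}(\tau)\le8\eta\hat{\mathcal E}(\tau)$.*

*(b) Consider a single task $\mu$ and a finitely supported $\tau$. Let $f_\lambda$ minimize $\mathbb E_\mu(f(x)-y)^2+\lambda\|f\|_{K_\tau}^2$, and let $\mathcal R(\tau)=\mathbb E_\mu(f_\lambda(x)-y)^2$. Then $|\mathcal E(\tau)-\mathcal R(\tau)|\le11\eta$.*

*Proof.* Write $f=f_{\tau,D}$ and $\phi_i=K_\tau(x_i,\cdot)$, a unit vector in the RKHS.

(a) Let $g$ minimize the KRR objective with its $n$-th summand deleted. The normal equations give

$$f-g=(y_n-f(x_n))\Big(\sum_{i<n}\phi_i\otimes\phi_i+n\lambda I\Big)^{-1}\phi_n.$$

Hence $\|f-g\|_\infty\le\eta|y_n-f(x_n)|$. Let $(x,y)$ be a fresh point of the task. The variables $y_n-f(x_n)$ and $y-f(x)$ have $L^2$ norms $\hat{\mathcal E}^{1/2}$ and $\mathcal E^{1/2}$. Replacing $f$ by $g$ moves each norm by at most $\eta\hat{\mathcal E}^{1/2}$ and makes the two variables equal in law. Thus $|\mathcal E^{1/2}-\hat{\mathcal E}^{1/2}|\le2\eta\hat{\mathcal E}^{1/2}$, which implies (a) because $\eta\le1$.

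(b) Put $\hat\Sigma=\frac1n\sum_i\phi_i\otimes\phi_i$ and $h=f-f_\lambda$. Then

$$(\hat\Sigma+\lambda I)h=v:=\frac1n\sum_i(y_i-f_\lambda(x_i))\phi_i-\lambda f_\lambda.$$

Optimality of $f_\lambda$ gives $\mathbb Ev=0$ and $\mathcal R+\lambda\|f_\lambda\|^2\le1$. In particular $\mathbb E\|v\|^2\le1/n$. Expanding the training error around $f_\lambda$ gives

$$\hat{\mathcal E}-\mathcal R=\mathbb E\big[\langle h,\hat\Sigma h\rangle-2\langle v,h\rangle\big]-2\lambda\,\mathbb E\langle f_\lambda,h\rangle.$$

The first term has modulus at most $2\eta$, because $0\le\langle h,\hat\Sigma h\rangle\le\langle v,h\rangle\le\|v\|^2/\lambda$. For the second, apply Lemma 3 to $\hat\Sigma$ with $k=n$ and $\nu=\lambda$:

$$\lambda|\mathbb E\langle f_\lambda,h\rangle|=|\mathbb E\langle(\hat Q-Q)f_\lambda,v\rangle|\le\sqrt{\eta/4}\,\|f_\lambda\|/\sqrt n\le\eta/2.$$

Thus $|\hat{\mathcal E}-\mathcal R|\le3\eta$, and (a) completes the proof. □

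### A.5 PROOFS OF THEOREMS 1 AND 2

**Theorem 1** The average of (B) in (5) is at most

$$\Gamma=\mathbb E_S\sup_\theta\big(\hat{\mathcal E}(\tau_{\theta S})-\hat{\mathcal E}_T(\theta,S)\big).$$

Proposition 1 and Jensen's inequality give $\mathbb E\Gamma\le C\sqrt{d\Lambda/(\lambda T)}$.

For the other entry of $\mathfrak C_n$, consider the uniform measure on $M$ frequencies $\boldsymbol\omega$. Its matrix is $G=\Psi\Psi^\top$, where $\Psi=M^{-1/2}[\Phi_{\omega_1},\dots,\Phi_{\omega_M}]$. The singular value decomposition shows that $\|Q\Psi\|\le\sqrt\nu/2$. For two such measures,

$$Q-Q'=\nu^{-1}Q\big[(\Psi'-\Psi)\Psi'^\top+\Psi(\Psi'-\Psi)^\top\big]Q',$$

and consequently

$$\|Q-Q'\|\le\frac{\|\Psi-\Psi'\|}{\sqrt\nu}\le\frac{d_D(\boldsymbol\omega,\boldsymbol\omega')}{\sqrt{\nu M}}.\tag{8}$$

By (3), $L$ is $2/\sqrt{\lambda M}$-Lipschitz for $d_D$. Symmetrization and (6), conditionally on $S$, give $\mathbb E\Gamma\le4\sqrt2\,R_{n,M,T}/(T\sqrt{\lambda nM})$. Hence $\mathbb E\Gamma\le\mathfrak C_n$.

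Replacing one dataset changes each of $\Gamma$ and $\mathbb E_S(D)$ by at most $1/T$, and the latter has mean zero. By McDiarmid's inequality, with probability at least $1-\delta$, their sum is at most $\mathfrak C_n+\sqrt{2\log(2/\delta)/T}$.

Lemma 5(a) gives $(A)+(F)\le12\eta$. Lemma 4 gives $\mathbb E_S(E)\le\gamma$, and (2) gives $\mathbb E_S(C)\le0$. Adding these proves the theorem. Taking expectations in place of McDiarmid's inequality proves the version in expectation. □

**Theorem 2** Use (5) with $L^\circ$ in place of $L$. As $\mathbb EL^\circ=\mathcal E$, terms (A) and (F) vanish. Lemma 4 gives $\mathbb E_S(E)\le C\gamma$.

By (4) and $Q_{ii}\ge\frac12$, the loss $L^\circ$ is $C$-Lipschitz in $Q$ for the operator norm. Thus (8) with (6), and Proposition 1, give $\mathbb E\Gamma\le C\mathfrak C_{n+1}$. The bounded differences are now $4/T$, and the rest is unchanged. □

**Remark 1** (A single draw of features). If $\hat\theta$ minimizes $\hat{\mathcal E}_T(\cdot,S)$ for each $S$, the proof of Theorem 1 can be run conditionally on $S$, with both complexities evaluated at that $S$. Only (E) needs another argument.

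By the product representation, $\hat{\mathcal E}(\tau_{\theta^*S})$ is a mixture of V-statistics in $S$ of order $N=N_1+N_2$. Grouping repeated indices writes each as a mixture of U-statistics of order at most $\min\{N,M\}$, with kernels in $[-1,1]$. After centering, these have sub-Gaussian parameter at most $\sqrt{2N/M}$ [Hoeffding, 1963, Sec. 5]. That parameter is a norm, so the mixture has parameter at most $2\sqrt\gamma$.

The bound of Theorem 1 therefore holds for $\mathcal E(\tau_{\hat\theta S})-\mathcal E(\tau_{\theta^*})$, with probability at least $1-2\delta$ over data and features, after adding $\sqrt{8\log(1/\delta)/(\lambda M)}$.

## B PROOF OF THE LOWER BOUNDS

We take $C_0$ sufficiently large. Enlarging it only restricts the parameters, so it does not affect the constants $c,C$ below. Set $J=\lfloor1/\lambda\rfloor$ and

$$p^*=\Big(\frac12,\frac1{2J},\dots,\frac1{2J}\Big)\in\mathbb R^{J+1},$$

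with coordinates indexed from zero.

All our measures have finite support, so they are pushforwards of the Gaussian by step functions. When several measures share the weights $p^*$, we use one partition of the latent space for all of them. Their sampled versions then share the empirical weights $\hat p=\hat p(S)$, and $\mathbb E\|\hat p-p^*\|^2\le1/M$.

In B.1 and B.2 all frequencies have norm at most $1/\lambda$, so $\Lambda\le\Lambda_0$.

### B.1 THE FEATURE TERM

There is one task. Its input is uniform on $\{0,\pi e_1\}$ and its label is $y=(1+\chi)/2$, where $\chi=\cos\langle e_1,x\rangle\in\{\pm1\}$. Let $\tau_p=(1-p)\delta_0+p\delta_{e_1}$, whose kernel is $1-p+p\chi\chi'$. The family consists of $\tau_\lambda$ alone.

Write the KRR predictor as $w_0+w_1\chi$. Its risk is $\|w^*-w\|^2$, where $w^*=(\frac12,\frac12)$. If $a$ is the sample mean of $\chi$, the normal equations read

$$\begin{pmatrix}1-p+\lambda&(1-p)a\\pa&p+\lambda\end{pmatrix}(w^*-w)=\lambda w^*.$$

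At $p=\lambda s$, the risk is therefore

$$F(s,\lambda,a)=\frac{[\lambda(1+s)-(1-\lambda s)a]^2+[1+\lambda-\lambda s(1+a)]^2}{4\,[1+\lambda+s(1-\lambda s)(1-a^2)]^2}.$$

On the box $[0,2]\times[0,\frac12]\times[-1,1]$ the denominator is at least $4$, so $F$ is smooth there. Moreover $\partial_s^2F(s,0,0)=\frac32(1+s)^{-4}\ge\frac1{54}$.

Put $h(s)=\mathcal E(\tau_{\lambda s})=\mathbb E_aF(s,\lambda,a)$. Since $\mathbb E|a|\le n^{-1/2}$,

$$h''\ge\tfrac1{54}-C(\lambda+n^{-1/2})\ge\tfrac1{100}\quad\text{on }[0,2].$$

Also $|h(1)|+|h'(1)|\le C$. It follows that, for all $s\in[0,1/\lambda]$,

$$h(s)\ge h(1)+h'(1)(s-1)+\frac{(s-1)^2}{200}-C(s-1)^4.$$

For $s\le2$ this is Taylor's formula. For $s\ge2$ the right side is nonpositive when $C$ is large enough.

Sampling the features replaces $s=1$ by $\hat s\sim\operatorname{Bin}(M,\lambda)/(\lambda M)$. This variable has mean $1$, variance $(1-\lambda)\gamma$ and fourth central moment at most $4\gamma^2$. Hence

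$$\operatorname{Exc}=\mathbb Eh(\hat s)-h(1)\ge\frac\gamma{400}-C\gamma^2\ge c\gamma.\tag{9}$$

**Remark 2.** On this task, take the family of all measurable maps into $\{0,e_1\}$. A minimizer of $\hat{\mathcal E}_T(\cdot,S)$ remains one when redefined to be zero outside the finite set $S$. With fresh features it then gives a constant predictor, whose risk is at least $1/4$. Yet $\mathcal E(\tau_{1/2})\le2\lambda^2+11\eta$ by Lemma 5(b). This is why a rule fitted to $S$ is evaluated on the same $S$ in Sec. 2.

### B.2 THE SAMPLE TERM

Again there is one task. Its input is $\alpha e_1$, with $\alpha$ uniform on $[0,2\pi]$. Its label is $y=(1+\xi)/2$, with $\xi$ an independent Rademacher sign. For a probability vector $p=(p_0,\dots,p_J)$, define

$$\tau_p^+=\sum_{j=0}^Jp_j\delta_{je_1},\qquad\tau_p^-=p_0\delta_0+(1-p_0)\delta_{e_1}.$$

The family is $\{\tau^+_{p^*},\tau^-_{p^*}\}$. Call $p$ *regular* if $\|p-p^*\|^2\le1/(256J)$. We claim that every regular $p$ satisfies

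$$\hat{\mathcal E}(\tau_p^+)\le\hat{\mathcal E}(\tau_p^-)-c\eta,\qquad\mathcal E(\tau_p^+)\ge\mathcal E(\tau_p^-)+c\eta.\tag{10}$$

For $\tau_p^+$, use the unit feature vector with coordinates $\sqrt{p_0}$, $\sqrt{p_j}\cos j\alpha$ and $\sqrt{p_j}\sin j\alpha$. Its second moment matrix is $\Sigma=\operatorname{diag}(p_0,\frac{p_1}2,\frac{p_1}2,\dots,\frac{p_J}2,\frac{p_J}2)$. For $\tau_p^-$, use the analogous three features. In both cases the empirical matrix satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/n$.

KRR is linear in the labels and $\xi$ is centered. Hence $4\mathcal E=\mathcal E^1+\mathcal E^\xi$ and $4\hat{\mathcal E}=\hat{\mathcal E}^1+\hat{\mathcal E}^\xi$, where the superscripts refer to the labels $1$ and $\xi$.

**Constant Labels** The constant function has coefficient vector $w=e_0/\sqrt{p_0}$. Apply Lemma 3 to $\hat\Sigma$ with $k=n$ and $\nu=\lambda$. Then $Qw=bw$ for $b=\lambda/(\lambda+p_0)\le3\lambda$, and

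$$\mathcal E^1=\mathbb E\|\Sigma^{1/2}\hat Qw\|^2=b^2+2p_0b\,\langle w,(\mathbb E\hat Q-Q)w\rangle+\mathbb E\|\Sigma^{1/2}(\hat Q-Q)w\|^2.$$

Since $\langle w,Vw\rangle=b(1-b)\eta/p_0$, we get $\mathcal E^1=b^2+O(\lambda\eta)$. Lemma 5(a) then gives $\hat{\mathcal E}^1=b^2+O(\lambda\eta)$. The value of $b$ is the same for both kernels.

**Noise Labels** Let $\sigma_i$ be the eigenvalues of $\hat\Sigma$. Averaging over the signs gives

$$\hat{\mathcal E}^\xi=1-\frac1n\mathbb E\sum_i\Big(1-\frac{\lambda^2}{(\sigma_i+\lambda)^2}\Big),\qquad\mathcal E^\xi=1+\frac1n\mathbb E\operatorname{tr}\big[\Sigma\hat\Sigma(\hat\Sigma+\lambda I)^{-2}\big].$$

For $\tau_p^-$, there are three eigenvalues and $\Sigma\succeq I/5$. The trace is always at most $3/\lambda$. It is at most $30$ unless $\|\hat\Sigma-\Sigma\|>1/10$, an event of probability at most $100/n$. Thus both $\hat{\mathcal E}^\xi$ and $\mathcal E^\xi$ equal $1+O(1/n)=1+O(\lambda\eta)$.

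For $\tau_p^+$, let $\Sigma^*=\operatorname{diag}(\frac12,\frac1{4J},\dots,\frac1{4J})$. Then

$$\mathbb E\|\hat\Sigma-\Sigma^*\|_F^2\le\frac1n+\frac1{256J}\le\frac1{64J}.$$

By the Hoffman–Wielandt inequality, the Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance. Let $k$ count those among the $2J$ smallest eigenvalues of $\hat\Sigma$ that lie in $[\frac1{8J},\frac3{8J}]\subset[\lambda/8,\lambda]$. It follows that $\mathbb Ek\ge J$, and so $\hat{\mathcal E}^\xi\le1-c\eta$.

Let $\Pi$ project onto the corresponding $k$ eigenvectors. Then $\hat\Sigma(\hat\Sigma+\lambda I)^{-2}\succeq(c/\lambda)\Pi$, and

$$\mathbb E\operatorname{tr}(\Sigma\Pi)\ge\frac{\mathbb Ek}{4J}-\sqrt{2J}\,\|\Sigma-\Sigma^*\|_F\ge\frac18.$$

Hence $\mathcal E^\xi\ge1+c\eta$. Since $\lambda\le1/C_0$, the errors $O(\lambda\eta)$ are absorbed, which proves (10).

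**The Choice Made by MERM** By Markov's inequality, $\hat p$ fails to be regular with probability at most $256\gamma$. Let $\pi_-$ be the probability that $\hat p$ is regular and $\hat\theta=-$. Each of the two empirical risks has mean absolute deviation at most $1/(2\sqrt T)$. Therefore (2) and (10) give

$$c\eta\pi_--256\gamma\le\mathbb E\big[\hat{\mathcal E}(\tau_{\hat p}^{\hat\theta})-\hat{\mathcal E}(\tau_{\hat p}^+)\big]\le T^{-1/2}.$$

The second half of (10), with $0\le\mathcal E\le4$, gives

$$\mathbb E\big[\mathcal E(\tau_{\hat p}^{\hat\theta})-\mathcal E(\tau_{\hat p}^-)\big]\ge c\eta(1-\pi_-)-C\gamma.$$

Combining these with Lemma 4, every MERM satisfies

$$\mathbb E\operatorname{Exc}\ge c\eta-C\gamma-CT^{-1/2}.\tag{11}$$

### B.3 THE TASK TERM

We use Assouad's method [Tsybakov, 2009], together with the classical device of reading the digits of a frequency at geometrically spaced inputs.

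**Kernels** Put $q=2J+1$, $H=\lfloor\Lambda_0/7\rfloor$ and $\mathcal I=[J]\times[d]\times[H]$. Then $|\mathcal I|\ge cd\Lambda_0/\lambda$. For $\theta\in\{0,1\}^{\mathcal I}$ and weights $p$, define

$$\omega_j^\theta=je_1+q\sum_{k=1}^d\sum_{b=1}^H\theta_{jkb}\,32^be_k,\qquad\tau_p^\theta=p_0\delta_0+\sum_{j=1}^Jp_j\delta_{\omega_j^\theta}.$$

We have $\|\omega_j^\theta\|\le9\sqrt d\,32^H/\lambda$. Any family of these measures therefore has $\Lambda\le\log(e+18\pi\,32^H\lambda^{-3/2})\le\Lambda_0$.

**Tasks** For $a=(j,k,b)\in\mathcal I$ and $\zeta\in\{0,1\}$, define $\mu_{a,\zeta}$ as follows. Draw $\alpha$ uniformly from $\{2\pi i/q:0\le i<q\}$ and, independently, $\xi$ uniformly from $\{0,1\}$. Set

$$x=\alpha e_1+\frac{\pi\xi}{q\,32^b}\,e_k,\qquad y=\frac12+\frac12\cos(j\alpha+\pi\zeta\xi).$$

Then $\|x\|\le2\pi$. For every $j'$, we have $\langle\omega_{j'}^\theta,x\rangle\equiv j'\alpha+\xi\beta_{j'}$ modulo $2\pi$, where

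$$0\le\beta_{j'}-\pi\theta_{j'kb}\le\pi\,\frac{1+32+\dots+32^{b-1}}{32^b}\le\frac\pi{31}.$$

Put $c_a(\theta)=\cos\beta_j$. Then $|c_a(\theta)-(-1)^{\theta_a}|\le2^{-7}$.

Averaging over $\alpha$ shows that the functions $1$, $\sqrt2\cos\langle\omega_{j'}^\theta,x\rangle$ and $\sqrt2\sin\langle\omega_{j'}^\theta,x\rangle$, $j'\in[J]$, are orthonormal under this task. They diagonalize the kernel, with eigenvalue $p_0$ on the constant and $p_{j'}/2$ on the $j'$-th pair.

The variable $y-\frac12$ has squared norm $\frac18$ and is orthogonal to all these functions except the $j$-th pair. Its projection on that pair has squared norm

$$\frac18\big|\mathbb Ee^{\mathrm i\xi(\beta_j-\pi\zeta)}\big|^2=\frac{1+(-1)^\zeta c_a(\theta)}{16}.$$

Population ridge regression leaves as residual the fraction $\lambda/(\lambda+t)$ of a component with eigenvalue $t$. Put $g(t)=1-\lambda^2/(\lambda+t/2)^2$. The risk in Lemma 5(b) is thus

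$$\mathcal R_{a,\zeta}(\tau_p^\theta)=\frac{\lambda^2}{4(\lambda+p_0)^2}+\frac18-g(p_j)\,\frac{1+(-1)^\zeta c_a(\theta)}{16}.\tag{12}$$

**Environments** Let $\varepsilon=\frac13\min\{1,\sqrt{|\mathcal I|/T}\}$, so that $\varepsilon\ge c\kappa$. For $\sigma\in\{0,1\}^{\mathcal I}$, the environment $\rho_\sigma$ draws $a$ uniformly and sets $\zeta=\sigma_a$ with probability $(1+\varepsilon)/2$.

Suppose $\sigma$ and $\sigma'$ differ in one coordinate. The Kullback–Leibler divergence between the two laws of $(a_t,\zeta_t)_{t\le T}$ is

$$\frac{T\varepsilon}{|\mathcal I|}\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3T\varepsilon^2}{|\mathcal I|}\le\frac13.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Now draw $\sigma$ uniformly. Any rule, even one that observes these pairs, satisfies

$$\Pr(\hat\theta_a\ne\sigma_a\mid S)\ge\tfrac14\quad\text{for every }a.\tag{13}$$

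**Arbitrary Rules** Take the family $\{\tau_{p^*}^\theta\}_\theta$. At the weights $\hat p$, the average of (12) under $\rho_\sigma$ is a quantity independent of $\theta$, minus

$$\frac\varepsilon{16|\mathcal I|}\sum_{a=(j,k,b)}g(\hat p_j)(-1)^{\sigma_a}c_a(\theta).$$

By (13), its expected value at $\hat\theta$ exceeds that at $\sigma$ by at least $\frac\varepsilon{16}(\frac12-2^{-6})\,\mathbb Eg(\hat p_1)$. Chebyshev's inequality gives $\Pr(\hat p_1<\frac1{4J})\le8\gamma$, so $\mathbb Eg(\hat p_1)\ge c$. By Lemmas 5(b) and 4, every rule therefore satisfies, for some $\sigma$,

$$\mathbb E\operatorname{Exc}\ge c\kappa-C\eta-C\gamma.\tag{14}$$

**Rules Independent of $S$** To avoid the loss of $C\eta$, we adjust the weights so that all kernels have exactly the same risk when $\zeta$ is unbiased. Let $p(s)=(1-s,s/J,\dots,s/J)$ for $s\in[0,\frac12]$, and let $\mathcal E_{a,\zeta}$ be the risk $\mathcal E$ for the single task $\mu_{a,\zeta}$. For $C_0$ large, $\lambda^2+11\eta\le2^{-11}$. Then (12) and Lemma 5(b) give

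$$\Big|\mathcal E_{a,\zeta}(\tau_{p(s)}^\theta)-\frac18+g(s/J)\,\frac{1+(-1)^{\zeta+\theta_a}}{16}\Big|\le2^{-10}.\tag{15}$$

The uniform average of $\mathcal E_{a,\zeta}(\tau_{p(s)}^\theta)$ over $(a,\zeta)$ is continuous in $s$. Since $g(0)=0$ and $g(\frac1{2J})\ge\frac9{25}$, it is above $7/64$ at $s=0$ and below $7/64$ at $s=\frac12$. Choose $s_\theta$ where it equals $7/64$, and take the family $\tau_\theta=\tau_{p(s_\theta)}^\theta$.

Averaging (15) shows that $|g(s_\theta/J)/16-1/64|\le2^{-10}$. Hence

$$\Delta_a(\theta):=\tfrac12\big(\mathcal E_{a,1}(\tau_\theta)-\mathcal E_{a,0}(\tau_\theta)\big)$$

lies within $2^{-9}$ of $(-1)^{\theta_a}/64$. Under $\rho_\sigma$ we have the exact identity

$$\mathcal E(\tau_\theta)=\frac7{64}-\frac\varepsilon{|\mathcal I|}\sum_a(-1)^{\sigma_a}\Delta_a(\theta).$$

It follows that

$$\mathcal E(\tau_{\hat\theta})-\mathcal E(\tau_\sigma)\ge\varepsilon\Big(\frac{|\{a:\hat\theta_a\ne\sigma_a\}|}{32\,|\mathcal I|}-2^{-8}\Big).$$

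By (13), the right side has expectation at least $\varepsilon/256$. If $\hat\theta$ is independent of $S$, Lemma 4 applies conditionally on $\hat\theta$. Thus, for some $\sigma$,

$$\mathbb E\operatorname{Exc}\ge c\kappa-C\gamma.\tag{16}$$

### B.4 PROOF OF THEOREM 3

For each family constructed above, consider $\inf_{\hat\theta}\sup_\rho\mathbb E\operatorname{Exc}(\hat\theta)$, with the infimum over the rules allowed in the part being proved. Let $W$ be the largest of these finitely many values. It suffices to bound $W$ from below. In both parts, (9) gives $\gamma\le CW$.

For (b), inequality (16) then gives $\kappa\le CW$, as required.

For (a), inequalities (11) and (14) give

$$\eta\le C(W+T^{-1/2}),\qquad\kappa\le C(W+\eta).$$

If $\kappa=1$, the second inequality and $\eta\le1/C_0$ give $W\ge c$. If $\kappa<1$, then $T^{-1/2}\le\kappa\sqrt\lambda\le\kappa/\sqrt{C_0}$. Substituting the first inequality in the second gives $\kappa\le CW$ for $C_0$ large, and then $\eta\le CW$. In both cases $W\ge c(\kappa+\eta+\gamma)$. □
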